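# DIVERSITY COLLAPSE IN TOKEN-LEVEL GRPO: A UNIFORM BOUND OF OPTIMAL ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We bound the diversity that an autoregressive softmax policy retains when GRPO reaches a target accuracy. If training raises the log-odds of a correct answer by $\Lambda$, then the share of correct probability outside the leading trace is of order at most $1/\Lambda$, with a polynomial tail. This holds for every finite token tree, binary verifier, group size and constant learning rate, uniformly over the initial logits. The order $1/\Lambda$ cannot be improved. For $M$ problems whose initial accuracies follow a Beta distribution with parameters at most $\tau$, it gives collapse with probability $1-O(M\tau^\gamma)$ for some $\gamma>0$. Finally, we characterize the verifiers for which collapse is permanent.

## 1 INTRODUCTION

Reinforcement learning with a binary verifier raises the accuracy of reasoning models, but it also narrows the set of solutions they produce. Anonymous (2025) studies this effect for GRPO (Shao et al., 2024) in a bandit with $K$ good arms and one bad arm, trained until the error falls below $\beta$. For $M$ problems with initial accuracies drawn from $\mathrm{Beta}(a,b)$, $a,b<\tau$, Theorem 4.1 of that paper bounds the probability of collapse from below by

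$$1-M\left(1-\exp\left(-\frac{CG}{\eta^2\,\mathcal O(\tau)}\right)\right). \tag{1}$$

Here $G$ is the group size and $\eta$ the learning rate. The derivation uses a diffusion approximation, and (1) tends to $1-M$ as $\tau\to0$. Dang et al. (2025) obtain almost sure collapse in the same bandit for small $\eta$, in the limit of infinite training. Both results give each complete trace its own logit. A language model generates token by token, so correct and wrong rollouts share prefixes, and penalizing a wrong rollout can also penalize the leading correct one.

In this paper, we prove a collapse bound at the stopping time for the exact sampled algorithm on an arbitrary token tree. First, we show that the remaining diversity is of order at most $1/\Lambda$ (Theorem 3.1), and that a problem with three traces attains this order (Proposition 2.1). Second, we replace (1) by a bound that tends to one as $\tau\to0$ (Corollary 3.2). Third, we determine exactly which trees inherit the almost sure collapse of the bandit (Theorem 3.3). None of these results restricts the learning rate. Appendix A reviews related work, and Appendix B contains all proofs.

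## 2 DIVERSITY AMONG CORRECT TRACES

A *problem* is a finite rooted tree together with a verifier. Nodes are prefixes and leaves are *traces*. We suppress forced tokens, so every internal node has at least two children. The verifier labels each trace correct or wrong, and both labels occur.

Each non-root node $u$ has its own logit $\theta_u\in\mathbb R$, and the next-token law $\pi(\cdot\mid v)$ is the softmax over the children of $v$. We write $\pi(v)$ for the probability that a rollout passes through $v$. One iteration of GRPO samples $G\ge2$ independent traces $y_g$ with rewards $R_g\in\{0,1\}$ and sets

$$\theta\leftarrow\theta+\frac{\eta}{G}\sum_{g=1}^G\frac{R_g-\operatorname{mean}(R)}{\operatorname{std}(R)}\,\nabla_\theta\log\pi(y_g). \tag{2}$$

There is no update if all rewards agree. A tree of depth one with one wrong leaf is the bandit of Anonymous (2025).

Let $\rho$ be the accuracy and $\alpha$ its initial value. As in that paper, training stops at the first time $T$ at which $1-\rho<\beta$. The *diversity* and the required *log-odds gain* are

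$$D=1-\max_{y\text{ correct}}\frac{\pi(y)}{\rho},\qquad \Lambda=\log\frac{(1-\alpha)(1-\beta)}{\alpha\beta}.$$

A small example limits what any general theorem can say.

**Proposition 2.1.** *Let the root have two children: a wrong leaf, and a node whose children are two correct leaves with equal initial logits. If $\Lambda>0$, then every run has $D_T\ge c/(1+\Lambda)$, where $c>0$ depends only on $G$ and $\eta$.*

## 3 DIVERSITY COLLAPSE IN TOKEN-LEVEL GRPO

Suppose all correct rollouts in a group equal the leading trace. Then no other trace gains on it, whatever the wrong rollouts and the learning rate are. Hence a policy with $D\approx1/j$ has a constant chance of staying at least that concentrated while the log-odds rise by $j$. The main work is to show that such a policy is also *reached* with constant probability during a gain of order $j$. GRPO therefore has a fresh chance to collapse at every scale between $\Lambda$ and $1/\varepsilon$.

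**Theorem 3.1 (Diversity Collapse at the Stopping Time).** *Fix a problem, $G\ge2$ and $\eta>0$. There are constants $C$ and $\gamma\in(0,1/2)$ with the following property. For all initial logits, all $\beta\in(0,1)$ with $\Lambda>0$, and all $\varepsilon\in(0,1)$, the time $T$ is almost surely finite and*

$$\Pr(D_T>\varepsilon)\le\left(\frac{C}{\varepsilon\Lambda}\right)^{\gamma}.$$

Thus $\Lambda D_T$ is bounded in probability, matching Proposition 2.1. The theorem covers both a hard problem ($\alpha\to0$) and long training ($\beta\to0$).

**Corollary 3.2 (Sharp Beta Initialization).** *Train $M$ problems separately. Let their initial logits have any joint law under which each initial accuracy is $\mathrm{Beta}(a,b)$, with $a,b\le\tau\le1$. Fix $0<\Delta<1-\beta$. Let $\mathcal C$ be the event that every problem either starts with error below $\beta$ or stops with a correct trace of probability at least $\Delta$. Then*

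$$\Pr(\mathcal C)\ge1-CM\left(\frac{\tau}{1-\beta-\Delta}\right)^{\gamma},$$

*where $C,\gamma>0$ depend only on $G$, $\eta$ and the largest tree size.*

Problems that start with error below $\beta$ receive no updates, so the exception is necessary. Anonymous (2025, Theorem D.8) likewise counts high-accuracy problems as collapsed.

### 3.1 When Is Collapse Permanent?

Call a node $s$ a *trap* if both of the following hold:

1. Every trace through $s$ is correct.
2. For every edge $(v,u)$ on the path from the root to $s$, some wrong trace passes through $v$ but not through $u$.

**Theorem 3.3 (Limits of GRPO).** *Run (2) forever, with any $G\ge2$, $\eta>0$ and initial logits. Almost surely there is a trap $s^*$ with $\pi_t(s^*)\to1$, and every trap occurs with positive probability. Almost surely, $\max_y\pi_t(y)\to1$ if and only if $s^*$ is a leaf.*

*In particular, the policy converges almost surely to a single trace if and only if every trap is a leaf.*

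In a bandit the traps are the good arms. In Proposition 2.1 the only trap is an internal node. That policy is collapsed with high probability at any late stopping level, yet it almost surely never converges to one trace.

## 4 CONCLUSION

For token-level GRPO, a gain of $\Lambda$ in log-odds leaves diversity of order at most $1/\Lambda$, and the verifier alone decides whether permanent collapse is certain. Our constants depend on the tree and may be very large, and we do not determine the best tail exponent $\gamma$. The analysis concerns one logit per prefix, with no clipping or KL penalty. Parameter sharing across prefixes remains to be treated.

## A LITERATURE REVIEW

### A.1 Collapse Under Verifiable Rewards

The closest results are those of Anonymous (2025), whose stopping rule and Beta initialization we adopt, and Dang et al. (2025, Theorem C.1). Sinha et al. (2026) and Lochab et al. (2026) show that expected updates amplify differences between equally rewarded outcomes. The winner-take-all limit of the mean flow appears in d'Aliberti et al. (2026). These analyses use one logit per outcome or mode.

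Huang et al. (2026) give a concentration theorem for strategies, which are classes of traces with similar gradients. It assumes a separation of scales between the learning rate and the trace length. Our bound concerns individual traces in a tabular model and holds at every learning rate.

### A.2 Stochastic Softmax Dynamics

Bounding the probability that one choice repeats forever is classical for reinforced urns (Davis, 1990). It also underlies the committal rate of Mei et al. (2021), and our forced chains follow this idea. Conservation of the sum of logits is standard. Lemma B.2 adapts the observation of Mei et al. (2023) that policy gradient can keep action probabilities from decaying faster than $1/t$.

Robertson et al. (2025) prove that REINFORCE reaches the optimal value in finite-horizon MDPs at any learning rate. They also observe that the policy need not settle among tied optimal actions. The same effect occurs below an internal trap in Theorem 3.3.

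## B RL THEORY

**Overview.** The key statement is Proposition B.9: from any state whose log-odds have absolute value at least $j$, diversity falls to $C/j$ within $O(j)$ updates with constant probability. At low accuracy we prove this by induction from the leaves upward. At high accuracy we proceed from the root downward. Iterating over scales then gives Theorem 3.1.

Besides optional stopping, we use two standard facts (Durrett, 2019). A martingale with bounded increments almost surely does not tend to $+\infty$. By Lévy's zero–one law, if $\Pr(\mathcal A\mid\mathcal F_k)\ge c>0$ for infinitely many $k$ almost surely, and $\mathcal A\in\mathcal F_\infty$, then $\Pr(\mathcal A)=1$.

### B.1 SETTING AND NOTATION

Constants $c,C>0$ depend only on the problem, $G$ and $\eta$, and may change from line to line. We use the following notation.

- $H$ is the depth and $K$ is the number of correct traces.
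- $q$ and $r$ are $\pi$ conditioned on being correct and on being wrong, respectively.
- $L=\log\frac{\rho}{1-\rho}$ and $L_*=\log\frac{1-\beta}{\beta}$. The *distance* of a state is $L_*-L$.
- For an edge $(v,u)$, the *odds* of $u$ are $\Phi_u=\pi(u\mid v)/(1-\pi(u\mid v))$.

A *step* is an iteration whose group contains both rewards. The wait for each step is almost surely finite, and from now on time counts steps. A step draws $n$ from $\mathrm{Bin}(G,\rho)$ conditioned on $1\le n\le G-1$. It then independently draws $n$ *positives* from $q$ and $G-n$ *negatives* from $r$. Put

$$h=\frac{\eta\sqrt{n(G-n)}}{G}\in[h_0,\eta/2],\qquad h_0=\frac{\eta\sqrt{G-1}}{G}.$$

In (2), each positive has weight $h/n$ and each negative has weight $-h/(G-n)$. Let $x_u$ be $h$ times the fraction of positives through $u$, and let $z_u$ be $h$ times the fraction of negatives through $u$. For each edge $(v,u)$, the update is

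$$\Delta\theta_u=x_u-z_u-(x_v-z_v)\,\pi(u\mid v). \tag{3}$$

Sibling logits therefore have a constant sum, and $|\Delta\theta_u|\le\eta$. All log-probabilities, and $L$, change by at most $C$ per step.

For a node $w$ with $q(w)>0$, the *$w$-forced chain* draws its positives from $q(\cdot\mid w)$. Write $\mathbb E^w$ for its expectation. For an event $\mathcal A$ determined by the first $k$ steps, comparing path probabilities gives

$$\Pr(\mathcal A,\text{ all positives of these steps pass through }w)\ge\mathbb E^w\Big[\mathbf 1_{\mathcal A}\prod_{j<k}q_j(w)^G\Big]. \tag{4}$$

The same holds when $k$ is a stopping time.

### B.2 DYNAMICS OF A SINGLE TRACE AND A SINGLE NODE

**Lemma B.1 (Monotonicity).** *Suppose all positives of a step pass through $w$. For an edge $(v,u)$ on the path to $w$, put*

$$J=(z_v-z_u)+(h-z_v)(1-\pi(u\mid v))\ge0.$$

*(a) We have $\Delta\theta_u=J$ and $\Delta\log\Phi_u\ge J$. If $z_u=0$, then $\Delta\Phi_u\ge c\min(\Phi_u,1)$.*

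*(b) We have $\Delta\log\pi(w\mid u)\ge0$. Every trace $y$ through $v$ but not $u$ satisfies*

$$J\le\Delta\log\frac{\pi(w)}{\pi(y)}-\Delta\log\pi(w\mid u)\le CJ.$$

*Proof.* Since $x_v=x_u=h$, equation (3) gives $\Delta\theta_u=J$, and $z_b\le-\Delta\theta_b\le J$ for each sibling $b$. If $z_u=0$, then $J\ge h/(1+\Phi_u)$. This proves (a). Applying (a) to each edge from $u$ to $w$ proves the first claim of (b).

Let $y$ pass through the sibling $b$. Only negatives update the logits below $b$, so $|\Delta\log\pi(y\mid b)|\le Cz_b$. For a negative $y'$ through $b$, consider

$$\langle\nabla\log\pi(y\mid b),\nabla\log\pi(y'\mid b)\rangle.$$

Each shared edge contributes a squared norm. If the traces part at a node with next-token law $p$, taking tokens $i\ne i'$, that node contributes $\|p\|^2-p_i-p_{i'}\ge-1/2$. No other node contributes.

The function $\log\pi(y\mid b)$ is concave in $\theta$, so $\Delta\log\pi(y\mid b)\le z_b/2$. The quantity in (b) equals $\Delta\theta_u-\Delta\theta_b-\Delta\log\pi(y\mid b)$, and both bounds follow. □

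**Lemma B.2 (Slow Growth).** *If no wrong trace passes through a sibling of $u$, then $\Delta\Phi_u\le e^\eta-1$ at every step.*

*Proof.* Let $\xi=1-\pi(u\mid v)$. By (3), $\Delta\theta_u\le h\xi$, and $\Delta\theta_b\ge-h\xi$ for each sibling $b$. Hence $\Delta\Phi_u\le\Phi_u(e^{\eta\xi}-1)\le\Phi_u\xi(e^\eta-1)\le e^\eta-1$. □

*Proof of Proposition 2.1.* Each step raises $L$ by exactly $2h$, so $T\le1+\Lambda/(2h_0)$. By Lemma B.2, both correct leaves have odds at most $1+(e^\eta-1)T$ at time $T$. Thus $D_T\ge1/(2+(e^\eta-1)T)$. □

A *streak on $y$* is a sequence of steps in which every positive equals $y$.

**Lemma B.3 (Streaks).** *Let $y$ be correct and put $Q=(1-\rho)/\pi(y)$. In the $y$-forced chain, $q(y)$ never decreases, $Q$ never increases, and $\mathbb E^y[Q_{k+1}\mid\mathcal F_k]\le(1-c)Q_k$.*

*If $y$ initially maximizes $q$ and the initial distance is $d\ge0$, the true chain satisfies the following.*

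*(a) With probability at least $(1-D_0)^{C(d+1)}$, $T$ is finite and the streak on $y$ lasts until $T$.*

*(b) For $s\ge0$, the probability that the streak breaks by time $T$, at a step ending at distance less than $s$, is at most $CD_0(s+1)$.*

*Proof.* The monotonicity claims follow from Lemma B.1(b). Let $y'$ be the first negative of a step. At the node where it leaves $y$ we have $J\ge h_0/G$. So $Q$ is multiplied by at most $1-c\,r(y')$. Since $\mathbb E\,r(y')=\sum_{y''}r(y'')^2\ge c$, the contraction follows.

Thus $-\log Q$ is nondecreasing, with bounded increments and drift at least $c$. If $y$ maximizes $q$, then $L+\log Q=-\log q(y)\in[0,\log K]$. By optional stopping, once the distance is at most $s$, the expected remaining time until $T$ in the forced chain is at most $C(s+1)$.

Taking $s=d$ and using (4) with Jensen's inequality gives (a). For (b), the breaking step must start at distance at most $s+C$, and each step breaks the streak with probability at most $GD_0$. □

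**Lemma B.4 (Rare Tokens).** *Consider a finite sequence of sibling logit vectors with constant sum and increments bounded by $\eta$. Let $\lambda\ge1$. Call a coordinate rare when its softmax probability is below $e^{-\lambda}$.*

*(a) Suppose the increases made by coordinates while rare total at most $P$. Then $\log\sum_be^{\theta_b}$ falls by at most $C(P+\lambda)$, and no probability grows by a factor larger than $e^{C(P+\lambda)}$.*

*(b) Suppose instead that the decreases made by coordinates while rare total at most $P$. Then no probability shrinks by a factor larger than $e^{C(P+\lambda)}$.*

*Proof.* (a) Sort the initial logits in decreasing order. Let $I$ contain those above the first gap larger than $2P+\lambda$, or all of them if there is no such gap. The smallest initial logit $\mu$ in $I$ is within $C(P+\lambda)$ of the largest.

We claim that coordinates outside $I$ are always rare. If this holds before time $k$, they have gained at most $P$ in total. At time $k$, each is then below $\mu-P-\lambda$, while the mean over $I$ is at least $\mu-P$. So they are rare at time $k$ too. The largest logit therefore stays at least $\mu-P$, which bounds the normalizer.

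Until a given coordinate first ceases to be rare, it gains at most $P$, so its probability grows by at most $e^{C(P+\lambda)}$. From then on it can grow by at most a further $e^\lambda$.

(b) Reverse time and apply (a) with $\lambda+2\eta$. □

By (3), a logit with probability below $1/S$ loses at most $z_u+h/S$ in a step. Consider a stretch of at most $S$ steps, $S\ge3$, in which $m_w$ negatives pass through $w$. Primes denote values at its end. Applying Lemma B.4(b) to each edge below $w$ gives

$$\pi'(y\mid w)\ge S^{-C}e^{-Cm_w}\,\pi(y\mid w). \tag{5}$$

**Lemma B.5 (A Node Without Negatives).** *Fix $n\in\{1,G-1\}$. At each step, draw $n$ children of a single node independently, with probabilities proportional to $\pi(b)V_b$. The weights $V_b\in[0,1]$ may depend on the past. Update*

$$\Delta\theta_b=h_0\big(\text{fraction of draws equal to }b-\pi(b)\big).$$

*There is $\delta>0$ with the following property. Suppose children become mature at stopping times, and a mature child has $V_b\ge1-\delta$ from then on. For large $N$, run until some mature child has odds at least $N$. The expected number of these steps at which mature children have total probability at least $1/2$ is at most $CN$.*

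*Proof.* Let $u$ be mature with $\xi=1-\pi(u)\le\delta$. Put $t=h_0/n$ and $s_b=\pi(b)/\xi$ for $b\ne u$. We use $1/\Phi_u=\sum_{b\ne u}e^{\theta_b-\theta_u}$ in three cases.

- All draws equal $u$. This has probability $1-O(\xi)$, and $\Delta\Phi_u=h_0(1+\sum_bs_b^2)+O(\xi)$.
- Exactly one draw differs from $u$, and it equals $b$. This has probability at most $n\xi s_b/(1-\delta)^2$. Then $1/\Phi_u$ is multiplied by $e^t(1+s_b(e^t-1))(1+O(\xi))$. Using $1/(1+x)\ge1-x$, we get $\Delta\Phi_u\ge-\Phi_u[(1+s_b)(1-e^{-t})+O(\xi)]$.
- At least two draws differ from $u$. This has probability $O(\xi^2)$, and the loss is at most $\Phi_u\le1/\xi$.

Summing the three cases,

$$\mathbb E\,\Delta\Phi_u\ge\Big(1+\sum_bs_b^2\Big)\Big(h_0-\frac{n(1-e^{-t})}{(1-\delta)^2}\Big)-C\delta.$$

Since $n(1-e^{-t})<h_0$, this is at least $c>0$ for small $\delta$.

Put $R=1/\delta$. Until the target is reached, start an *attempt* whenever none is running and the mature mass is at least $1/2$. The attempt uses the most likely mature child $u$.

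Its first part has a fixed length and fails unless all draws equal $u$. It is passed with probability at least $c$. We choose the length so that $\Phi_u\ge2R$ afterwards. The second part runs until $\Phi_u<R$ (failure) or $\Phi_u\ge N$ (success). For this part, optional stopping gives

$$2R+c\,\mathbb E[\text{duration}]\le R+CN\Pr(\text{success}).$$

So the conditional expected length of a whole attempt is at most $CN$ times its conditional success probability. At most one attempt succeeds, and every counted step belongs to an attempt. Summing over attempts proves the lemma. □

### B.3 COLLAPSE AT LOW ACCURACY

**Proposition B.6.** *There is a constant $B$ such that the following holds for all large $N$. From any state with $L\le-BN$, with probability at least $c$, the chain reaches $D\le C/N$ within $CN$ steps.*

*Proof.* **Step 1: an ideal chain.** Call an edge *open* if its initial probability is at least $e^{-N}$, and *closed* otherwise. Fix a node $w$. Let $\mathcal S$ be the set of correct traces through $w$ whose edges below $w$ are all open, and assume $\mathcal S\neq\emptyset$. A node at or below $w$ is *live* if it lies on a trace of $\mathcal S$.

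The *ideal chain* at a live node $v$ repeatedly draws one trace $y$ from $\pi(\cdot\mid v)$ conditioned on $\mathcal S$, and adds $h_0\nabla\log\pi(y\mid v)$ to the logits.

*Claim.* There are integers $a_d$ such that, if $v$ has height at most $d$ and $N$ is large, then with probability at least $c$ some $y\in\mathcal S$ reaches $\pi(y\mid v)\ge1-d/N$ within $a_dN$ steps.

Drawing $y$ cannot decrease $\pi(y\mid v)$. So for any fixed $a$, once this inequality holds, it persists through step $aN$ with probability at least $(1-d/N)^{aN}$. This is bounded below.

The claim is trivial for $d=0$. For the induction, generate independent ideal chains at the live children of $v$. The chain at $v$ chooses a child $b$ with probability proportional to $\pi(b\mid v)V_b$, where $V_b=\pi(\mathcal S\mid b)$. It updates the logits of the children of $v$, and advances the chain at $b$ by one step.

Fix a large integer $a$. With probability bounded below, every live child $b$ has a trace of $\mathcal S$ with conditional probability at least $1-(d-1)/N$ from its own step $a_{d-1}N$ through its own step $aN$. Condition on child trajectories with this property. Declare a live child mature after $a_{d-1}N$ visits. Reset $V_b$ to $1$ after $aN$ visits, which does not affect the first $aN$ steps at $v$. Lemma B.5 now applies.

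It remains to count steps with mature mass below $1/2$. Let $\mu$ be the largest initial logit among the children of $v$. Closed children are never chosen, so the sum of the open logits never decreases. The largest logit therefore stays at least $\mu-N$.

A logit below $\mu-2N$ then loses at most $h_0e^{-N}$ per step. So, for $N$ large in terms of $a$, no logit falls more than $2N+C$ below its initial value within $aN$ steps. For each child $b$,

$$\sum_{j<k}\pi_j(b\mid v)=(\text{visits to }b\text{ before }k)-\frac{\theta_b(k)-\theta_b(0)}{h_0}.$$

Take $k$ to be the earlier of $aN$ and the time $b$ matures. The right side is at most $CN$, with $C$ independent of $a$. Hence at most $CN$ of the first $aN$ steps have mature mass below $1/2$.

By Lemma B.5 and Markov's inequality, a mature child reaches odds $N$ within $aN$ steps with conditional probability at least $1-C/a$. Its leading trace then has $\pi(y\mid v)\ge1-d/N$. A large $a_d=a$ proves the claim.

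**Step 2: a gap between scales.** Put $a=a_H$, and let $B_0$ be an integer that is large in terms of $a$ and $H$. If the tree has $\nu$ edges, one of the intervals $(B_0^iN,B_0^{i+1}N]$, $0\le i\le\nu$, contains no initial value of $-\log\pi(u\mid v)$. Set $B=B_0^{\nu+1}$ and replace $N$ by $B_0^iN$. Now $\rho\le e^{-B_0N}$, and every closed edge has probability below $e^{-B_0N}$.

Let $y$ be the initially most likely correct trace. It has a closed edge, since otherwise $\rho\ge e^{-HN}$. Let $w$ be the lower end of its last closed edge, so that $y\in\mathcal S$. By bounded increments and the choice of $B_0$, the following all stay below $Ce^{-N}$ for $aN$ steps: the probability of the edge into $w$, and the quantities $\rho$, $r(w)$ and $1-q(\mathcal S\mid w)$.

**Step 3: comparison with the true chain.** Call a step *plain* if $n=1$, the positive lies in $\mathcal S$, and no negative passes through $w$. A plain step performs the ideal update below $w$. On the edge into $w$ it has $J\ge h_0/2$, so that edge's log-probability rises by at least $c$.

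By Lemma B.1(b), a plain step multiplies $\pi(w)/\pi(y')$ by at least $e^c$ for every trace $y'$ avoiding $w$. After $k$ plain steps, (5) gives $\pi_k(y\mid w)\ge(k+3)^{-C}\pi_0(y\mid w)$. Since $y$ was initially the most likely correct trace,

$$\frac1{q_k(w)}-1\le K(k+3)^Ce^{-ck}. \tag{6}$$

Given $k$ plain steps, consider the probability that the next step is plain with a specified positive. It is at least $(1-Ce^{-N})q_k(w)$ times the ideal probability of that positive. The right side of (6) is summable, so the product of these factors over $k<aN$ is bounded below.

By Step 1, with probability at least $c$ the first $aN$ steps are plain and end with $\pi(y''\mid w)\ge1-H/N$ for some correct $y''$. At that time $q(y'')\ge q(w)\pi(y''\mid w)\ge1-(H+1)/N$ by (6). □

### B.4 COLLAPSE AT HIGH ACCURACY

Let $F(w)=(1-\rho)r(w)$ be the probability of the wrong traces through $w$. Call a stretch of at most $S$ steps *$S$-calm* if no positive uses an edge of probability below $S^{-2}$ and no negative $y$ has $r(y)<S^{-2}$. The next lemma is deterministic.

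**Lemma B.7 (Where Negatives Go).** *There is a constant $C_0$ with the following property. Consider an $S$-calm stretch of $k$ steps, $S\ge3$, each with one negative, that starts with $1-\rho\le S^{-C_0}$. Let $m_w$ count its negatives through $w$, and let primes denote final values.*

*(a) We have $1-\rho'\le S^Ce^{-ck}(1-\rho)$. If $m_w\ge1$, then also $1-\rho'\le S^Ce^{-cm_w}F(w)$.*

*(b) If all positives pass through $v$, then*

$$r'(v)\ge S^{-C}e^{-Cm_v}r(v),\qquad m_v\ge ck-C\log\frac{S}{r(v)}.$$

*(c) If all positives pass through a child $u$ of $v$, then*

$$m_v-m_u\ge ck-C\log\frac{S}{r(v)-r(u)}.$$

*If in addition $r(u)\le r(v)/2$, then $k-m_u\ge ck-C\log S$.*

*Proof.* (a) Use Lemma B.4(a) with $\lambda=2\log S$. A rare logit receives no positives and gains at most $h_0S^{-2}$ per step, so $P\le C$. Between any two times, no edge or trace gains more than a factor $S^C$, and no log-normalizer falls by more than $C\log S$.

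Each wrong trace has an edge of initial probability at most $S^{-C_0/H}$. For large $C_0$ this edge stays rare. Its logit loses $h_0$ whenever the trace is sampled, and gains at most $C$ in total. So after a wrong trace has been sampled $i$ times, its probability is at most $S^Ce^{-h_0i}$ times its initial value.

Let $y$ be the most frequently sampled negative through $w$. Just before its last sampling, $1-\rho\le S^2\pi(y)\le S^Ce^{-cm_w}F(w)$, with $F(w)$ taken at the start. Afterwards the error gains at most another factor $S^C$. This proves the second bound, and the first is the case where $w$ is the root.

(b) By Lemma B.1, $\pi(v)$ does not decrease. So (5) gives $F'(v)\ge S^{-C}e^{-Cm_v}F(v)$. Divide by the first bound of (a) and use $r'(v)\le1$.

(c) The logit $\theta_u$ never decreases. Apply Lemma B.4(b) to the children of $v$, and (5) below the siblings of $u$. This gives

$$1-\rho'\ge F'(v)-F'(u)\ge S^{-C}e^{-C(m_v-m_u)}\big(F(v)-F(u)\big).$$

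Comparing with the first bound of (a) proves the first claim. If $F(u)\le F(v)-F(u)$, comparing with the second bound for $w=u$ gives $m_v-m_u\ge cm_u-C\log S$. This also holds when $m_u=0$. Since $k-m_u\ge m_v-m_u$, the last claim follows. □

**Proposition B.8 (Fixing One More Token).** *Fix $A\ge1$ and let $N$ be large. Suppose $L_0\ge\sqrt N$ and $\pi_0(v)\ge1-A/N$ for an internal node $v$.*

*(a) With probability at least $c(A)>0$, within $CN$ steps the chain reaches a state where some child $u$ of $v$ has $\pi(u)\ge\pi_0(v)-1/N$, and $L\ge L_0-C\log N$. Here $C$ does not depend on $A$.*

*(b) Suppose also that all wrong traces through $v$ pass through one child $u_0$, and that initially $r(v)\ge e^{-N}$ and $\Phi_{u_0}\le N$. Then (a) holds with $u\ne u_0$.*

*Proof.* Let $a$ be a large integer, chosen at the end, and put $\ell=\lceil\log^2N\rceil$. Constants $c,C$ do not depend on $a$ or $A$, and $o(1)$ refers to $N\to\infty$.

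Use a *model chain* that applies (3) with one negative from $r$ and $G-1$ positives from $\pi(\cdot\mid v)$. Its first $(a+1)N$ steps are $N^2$-calm with probability $1-o(1)$. Along a calm path, Lemmas B.1 and B.7(a) give

$$\pi(v)\ge\pi_0(v),\qquad L\ge L_0-C\log N.$$

All positives on such a path are correct, because every wrong trace has a rare edge. Each step of the path therefore has true probability at least $(1-N^Ce^{-\sqrt N})(1-A/N)^G$ times its model probability. The product of these factors is bounded below in terms of $a$ and $A$.

Say that *success* occurs when a child reaches odds $N$; in case (b) the child must differ from $u_0$. It suffices to show that the model chain succeeds within $aN+\ell$ steps with probability at least $1/2$.

**Step 1: the first negative through $v$.** Until a negative passes through $v$, the logits of its children follow Lemma B.5 with every $V_b=1$ and every child mature. So in case (a), with probability at least $3/4$, either success or such a negative occurs within $CN$ steps. In case (b), Lemma B.7(b) forces such a negative within $CN$ steps on every calm path.

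Let $\sigma\le CN$ be the time just after this negative. Condition on a calm history up to $\sigma$ without success. As long as the path stays calm,

$$r(v)\ge N^{-C}. \tag{7}$$

To see this, apply Lemma B.7(b) from the most recent step with a negative through $v$. At that step $r(v)\ge N^{-4}$.

Call the most likely child of $v$ the *leader*. Write $\Phi$ for its odds and $1-\xi$ for its probability given $v$. Call a state *mixed* if $\xi>\ell^{-2}$. Call it *ready* if $\xi\le\ell^{-2}$ and the leader $u$ satisfies $r(v)-r(u)\ge N^{-2}$.

Let $\sigma'$ be the first time from $\sigma$ on at which success has occurred, the state is ready, calmness has failed, or the time is $aN$. We have $\Phi\le CN$ at time $\sigma$, and $\Phi\le CaN$ on $[\sigma,\sigma')$. In case (b) these two bounds use Lemma B.2.

**Step 2: success from ready and mixed states.** Consider such a state on a calm path after $\sigma$. If it is ready, let $u$ be the leader. If it is mixed, two children have probability at least $c\ell^{-2}$. Let $u$ be the one with smaller $r(u)$, so that $r(u)\le r(v)/2$. In either case $r(v)-r(u)\ge N^{-C}$, using (7). In particular $u\ne u_0$ in case (b).

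Draw the positives of the next $\ell$ steps from $\pi(\cdot\mid u)$. These steps are $\ell^2$-calm with probability $1-o(1)$. If they are, Lemma B.7(c) shows that at least $c\ell-C\log N$ negatives pass through $v$ but not $u$. Each raises $\log\Phi_u$ by at least $h_0$, so $\Phi_u\ge N$ at the end.

As in (4), the forcing costs a factor no smaller than $\prod_{j<\ell}\pi_j(u\mid v)^G$. For a ready state this product is $1-o(1)$.

For a mixed state, apply the last claim of Lemma B.7(c) with $S=\ell^2$ to each initial segment. At least $cj-C\log\ell$ of the first $j$ steps have $z_u=0$. By Lemma B.1(a), $\Phi_u\ge cj$ for $j\ge C\log\ell$, and $\Phi_u\ge c\ell^{-2}$ before that. The product is therefore at least $\exp(-C\log^2\ell)=N^{-o(1)}$.

Thus a ready state leads to success within $\ell$ steps with probability $1-o(1)$, and a mixed state does so with probability at least $N^{-o(1)}$. Considering mixed times spaced at least $\ell$ apart, we conclude that the expected number of mixed times in $[\sigma,\sigma')$ is at most $N^{o(1)}$.

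**Step 3: the remaining times.** For a small $\kappa\in(0,1)$, put $\Psi=\Phi^\kappa$ and $\omega=\xi\Psi\le1$. Consider a time in $[\sigma,\sigma')$ that is not mixed, with leader $u$. The negative passes through $v$ but not $u$ with probability less than $N^{-2}=o(\xi)$.

Otherwise $z_u=z_v$. Conditionally on the negative, (3) then gives $\mathbb E\Delta\theta_u=-z_v\xi$, and $\mathbb E\Delta\theta_b\ge0$ for each sibling $b$. Since $\log\Phi_u$ is concave in the logits, $\mathbb E\Delta\log\Phi\le-z_v\xi$. Moreover $|\Delta\log\Phi|\le C\xi$ unless a positive avoids $u$, which has probability at most $G\xi$. The increment is always bounded, and the leader cannot change in this step. Consequently,

$$\mathbb E[\Delta\Psi+\kappa\omega z_v\mid\mathcal F_j]\le(C\kappa^2+o(1))\,\omega,\qquad \mathbb E\big[|\Delta\omega|\mid\mathcal F_j\big]\le C\ell^{-2}\omega. \tag{8}$$

At mixed times we use $|\Delta\Psi|\le C\ell^2$ and $|\Delta\omega|\le1$. Let all sums below range over $[\sigma,\sigma')$, and put $W=\mathbb E\sum_j\omega_j$. Summing the first bound of (8) and using $\Psi\ge0$ gives

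$$\kappa\,\mathbb E\sum_j\omega_jz_{v,j}\le CN^\kappa+(C\kappa^2+o(1))W+N^{o(1)}. \tag{9}$$

By Lemma B.7(b) and (7), there is $c_1>0$ such that $z_{v,j}-c_1$ sums to at least $-C\log N$ over every subinterval of $[\sigma,\sigma')$. A final step that is not calm only changes $C$. Apply this to each maximal interval of $\{j:\omega_j>s\}$ and integrate over $s>0$:

$$\sum_j\omega_j(z_{v,j}-c_1)\ge-C\log N\,\Big(1+\sum_j|\Delta\omega_j|\Big).$$

The second bound of (8) now yields $\mathbb E\sum_j\omega_jz_{v,j}\ge(c_1-o(1))W-N^{o(1)}$. Comparing with (9) for a small fixed $\kappa$ gives $W\le CN^\kappa$.

On $[\sigma,\sigma')$ we have $\omega\ge c(aN)^{\kappa-1}$. Hence $\mathbb E(\sigma'-\sigma)\le Ca^{1-\kappa}N$, and $\Pr(\sigma'=aN)\le1/4$ for large $a$. Otherwise, unless calmness fails, the state at $\sigma'$ is successful or ready. By Step 2, the total probability of success is at least $9/16-o(1)$. □

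### B.5 MAIN THEOREM

**Proposition B.9 (Collapse at One Scale).** *There is $j_0$ such that the following holds from any state with $|L|\ge j\ge j_0$. With probability at least $c$, the chain reaches $D\le C/j$ within a window of steps during which $L$ can move by at most $j/2$.*

*Proof.* Take $N=\lfloor c'j\rfloor$ with $c'$ small. If $L<0$, use Proposition B.6. If $L>0$, apply Proposition B.8(a) at most $H$ times, starting at the root, with $A=H$. This produces a leaf of probability at least $1-H/N$. The leaf is correct because the error is smaller than that. Both cases take at most $CN$ steps, so $L$ moves by at most $j/2$. □

*Proof of Theorem 3.1.* **Finiteness.** Suppose the distance is $d\ge2\max(|L_*|,j_0)$. Then $|L|\ge d/2$, and Proposition B.9 followed by Lemma B.3(a) reaches $T$ with probability at least $c$. For smaller $d$, Lemma B.3(a) and $1-D\ge1/K$ give a positive lower bound depending on $\beta$. Lévy's law gives $T<\infty$ almost surely.

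**Induction over scales.** Let $f(j)$ be the supremum of $\Pr(D_T>\varepsilon)$ over initial states at distance at least $j$. Put $j_*=C_*/\varepsilon$ for a large constant $C_*$. We show that $f(j)\le(j_*/j)^\gamma$. This is trivial for $j\le j_*$. Let $j>j_*$, and assume the bound for all arguments at most $j/4$.

Choose $d\in\{j,j/2\}$ with $|L_*-d|\ge j/4$, and wait until the distance is first at most $d$. By bounded increments, the distance is then at least $d-C$, and $|L|\ge j/5$. Run the window of Proposition B.9 at scale $j/5$. The distance stays in $[j/4,2j]$ throughout it. If $D\le C/j$ is reached, follow the streak on the leading correct trace until it breaks or $T$ arrives.

Let $\mathcal E$ be the event that the window fails or the streak breaks. Outside $\mathcal E$ we have $D_T\le C/j\le\varepsilon$. Proposition B.9 and Lemma B.3(a) give $\Pr(\mathcal E)\le1-c_0$ for a constant $c_0>0$.

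On $\mathcal E$, let $j'$ be the minimum of $j/4$ and the distance at the moment of failure. Put $Y=j/\max(j',j_*)$. By the strong Markov property and the induction hypothesis,

$$\Pr(D_T>\varepsilon)\le(j_*/j)^\gamma\,\mathbb E[Y^\gamma;\mathcal E].$$

If $Y>s\ge4$, then $s\le j$, and the streak broke at distance less than $j/s$. So Lemma B.3(b) gives

$$\Pr(\mathcal E,\ Y>s)\le\frac Cj\Big(\frac js+1\Big)\le\frac Cs.$$

Hence $\mathbb E[Y^{1/2};\mathcal E]\le C_1$. By Hölder's inequality,

$$\mathbb E[Y^\gamma;\mathcal E]\le C_1^{2\gamma}(1-c_0)^{1-2\gamma}\le1$$

for small $\gamma>0$. The constants $C_*$, $C_1$ and $c_0$ do not depend on $j$, $\varepsilon$, $\beta$ or the initial logits. This closes the induction, and $j=\Lambda$ gives the theorem. □

*Proof of Corollary 3.2.* There are finitely many problems of bounded size, so $C$ and $\gamma$ can be chosen to serve all of them. The density of $\log\frac{\alpha}{1-\alpha}$ is $\alpha^a(1-\alpha)^b/\mathrm B(a,b)$. Since $b\le1$, we have $\mathrm B(a,b)\ge1/a$. So $\Lambda$ has density at most $\tau$, and

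$$\mathbb E[\Lambda^{-\gamma};\Lambda>0]\le\tau\int_0^{1/\tau}s^{-\gamma}\,ds+\tau^\gamma\le3\tau^\gamma.$$

Put $\varepsilon=1-\beta-\Delta$. If $D_T\le\varepsilon$, the leading correct trace has probability at least $(1-\beta)(1-\varepsilon)\ge\Delta$. Apply Theorem 3.1 conditionally on the initial logits, and take a union bound over the problems. □

### B.6 PERMANENT COLLAPSE

*Proof of Theorem 3.3.* Contract each maximal subtree containing only correct traces to a single correct leaf. By (3), the remaining logits follow GRPO on the contracted tree. There every trap is a leaf, and every internal node lies on a wrong trace. Steps 1–3 take place in this tree.

**Step 1: infinite streaks.** Let $y$ be a trap. For each correct $y'\ne y$, some wrong trace $y^-$ leaves $y$ at the same node as $y'$. By Lemma B.1(b), during a streak on $y$,

$$\Delta\log\frac{\pi(y)}{\pi(y')}\ge c_2\,\Delta\log\frac{\pi(y)}{\pi(y^-)}\ge0$$

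for a constant $c_2\in(0,1]$. Put $U=1/q(y)-1$ and $\Gamma=\max_{y^-\text{ wrong}}\log(1/r_0(y^-))$. With $Q$ as in Lemma B.3, summing over steps and then over $y'$ gives

$$U_j\le U_0\min\{1,(e^\Gamma Q_j/Q_0)^{c_2}\}. \tag{10}$$

Lemma B.3 and Jensen's inequality give $\mathbb E^y\sum_jU_j\le C(\Gamma+1)U_0$. By (4), $q(y)\ge e^{-U}$ and Jensen's inequality again,

$$\Pr(\text{the streak on }y\text{ never ends})\ge\exp\big(-C(\Gamma+1)U_0\big)>0. \tag{11}$$

By Theorem 3.1, $\sup_kL_k=\infty$ almost surely. On an infinite streak, $L+\log Q$ is bounded and $Q$ is nonincreasing, so $Q\to0$. Then (10) gives $\pi(y)\to1$. In particular, every trap occurs with positive probability.

**Step 2: linear growth of $L$.** From a state with large $L$, take $N=\lfloor c'L\rfloor$ with $c'$ small, so that $L$ cannot halve in $N$ steps. With probability at least $1-C/N$, these steps are $N$-calm and each has one negative. Lemma B.7(a) then raises $L$ by at least $cN$.

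Under iteration, the values of $N$ grow geometrically, so the failure probabilities sum to at most $C/L$. The chain reaches arbitrarily large $L$ almost surely. Therefore, almost surely, $L_k\ge ck$ for infinitely many $k$.

**Step 3: reaching a trap.** Take such a time $k$, large in terms of the initial logits. At any time $k'\ge k$, every wrong trace has $r(y^-)\ge e^{-Ck'}$. By Lemma B.2, also $\Phi_{u_0}\le Ck'$ whenever no sibling of $u_0$ lies on a wrong trace.

Apply Proposition B.8 from the root downward, with $N=\lceil Ck'\rceil$ at a stage that starts at time $k'$. Use part (b) when only one child of the current node lies on a wrong trace, and part (a) otherwise. There are at most $H$ stages, so all values of $N$ lie between $k$ and a constant multiple of $k$. The hypotheses therefore hold with a constant $A$.

With probability at least $c$, by time $Ck$ we reach a leaf $y$ with $\pi(y)\ge1-H/k$. It is correct, and at each stage some wrong trace passes through a sibling of the chosen child. So $y$ is a trap.

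At this time $\Gamma\le Ck$ and $U\le C/k$. By (11), an infinite streak follows with probability at least $c$. Lévy's law shows that an infinite streak on some trap $s^*$ occurs almost surely. Hence $\pi_t(s^*)\to1$.

**Step 4: the original tree.** If $s^*$ is a leaf, the policy converges to it. Now let $s$ be an internal trap. No negative passes through $s$, and $q(\cdot\mid s)=\pi(\cdot\mid s)$. By (3), the logit of each child of $s$ is a martingale with bounded increments, so almost surely it does not tend to $+\infty$.

These logits have a constant sum, so no child's conditional probability tends to one. Finally, log-probabilities have bounded increments, so $\max_y\pi_t(y)\to1$ would force convergence to one fixed trace. This is impossible on the event $s^*=s$. □
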